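\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{A short proof of the surveillance guarantees for multi-agent
formations on Lissajous curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the surveillance theorem of
Borkar, Hangal, Arya, Sinha and Vachhani. The theorem concerns $N=a+b$ agents
which track a non-degenerate Lissajous curve with co-prime frequencies $a,b$
in a $2A\times2B$ rectangle, equally spaced in the parameter and with sensing
radius at least $\sqrt{A^2+B^2}\sin(\pi/N)$. It guarantees collision-free
motion at bounded speed, repeated coverage, and detection of a continuously
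moving rogue element that starts from the center. We obtain collision
avoidance, with the known bound on agent size, from the subadditivity of
$|\sin|$. Coverage and detection both follow from the intermediate value
theorem, once a weighted average of two squared distances has shown that the
sensor footprints cover the ellipse through the agents. The inequality used for
collision avoidance also gives short proofs that the synchronised planar
transitions for adding or removing an agent are collision-free, under the same
size and stopping conditions as in the original work.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec_intro}

In area surveillance, a team of agents with short-range sensors has to inspect
a region again and again, and to find intruders in it, without its members
running into each other. Borkar et al.\ \cite{iros,recon} place the whole team
on one Lissajous curve in a rectangle. For ideal agents with a large enough
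sensing radius, Theorem~1 of \cite{recon} states that this achieves three
objectives at once:
\begin{enumerate}[label=O\arabic*]\itshape
\item The agents respect a speed limit and never collide.
\item Every point of the rectangle is sensed repeatedly.
\item A rogue element which tries to escape from the center is detected in
finite time.
\end{enumerate}

In this paper we prove that theorem from two elementary inequalities. We retain
the sensing radius, the bound on agent size and the coverage time of
\cite{recon}, and allow every co-prime pair of frequencies. The main features
of the proof are:
\begin{enumerate}
\item The size bound comes from one application of the Cauchy--Schwarz
inequality. No distance function has to be minimised.
\item Objectives O2 and O3 share one argument, since a point to be covered is
a rogue element that stands still. The nodes and mesh cells of the Lissajous
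curve play no role.
\item The inequality which gives O1 also gives the collision estimate for
reconfiguration, by a different choice of two integers.
\end{enumerate}

Section~\ref{sec_lit} describes the earlier work and what we take from it.
Section~\ref{sec_prelims} states the two inequalities, which are proved in the
appendix. The surveillance theorem is proved in Section~\ref{sec_surv}, and
reconfiguration is treated in Section~\ref{sec_recon}.
Section~\ref{sec_conc} contains closing remarks.

\section{Literature survey}\label{sec_lit}

The formation, its elliptical locus, the size bound, and the idea of trapping a
target in a ring of overlapping footprints are due to Borkar, Sinha, Vachhani
and Arya \cite{iros}, and are developed further in \cite{auro}. The article
\cite{recon} collects the guarantees in its Theorem~1, referring to \cite{iros}
for the proof, and adds a reconfiguration scheme. Its collision estimate for
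that scheme bounds two trigonometric terms from below by parabolas and then
minimises their sum. Nath and Ghose \cite{nath} use Lissajous curves to cover
stationary and moving structures.

Closest to our argument is the work of Boldrer et al.\ \cite{kuramoto,field},
who stabilise the same formation by Kuramoto-type feedback. The account in
\cite{field} lists three separate sufficient conditions: one for coverage
(Property~1), one for detection of arbitrary moving targets (Property~2), and
the size bound. The proof of Proposition~3 in \cite{field} uses the sweep of
the ellipse between the diagonals of the rectangle. It also uses the inclusion
of the ellipse in the footprints, which it justifies by appeal to Property~2.
We use the same picture in the opposite order: we prove the inclusion directly,
and deduce both coverage and detection from it.

The guarantees are therefore known, and our contribution is their proof. Its
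ingredients are classical. The weighted average in Lemma~\ref{lem_arc} is a
form of Stewart's theorem, and the second identity in \eqref{eqn_uv} is
Apollonius' theorem on conjugate diameters. We did not have access to the full
texts of \cite{iros,auro,kuramoto} or to the online supplement of \cite{recon},
so our comparison with them rests on the accounts in \cite{recon,field}. No
result from these works is used in the proofs below.

\section{Preliminaries}\label{sec_prelims}

The region is $\Omega=[-A,A]\times[-B,B]$ with $A,B>0$. Let $a,b$ be co-prime
positive integers and let $N=a+b$. The Lissajous curve
\begin{equation}\label{eqn_lis}
\gamma\mapsto(A\cos a\gamma,\ B\sin b\gamma)
\end{equation}
is called non-degenerate if $a$ is odd. The first lemma below will keep the
agents apart, and the second will keep the ring of footprints closed.

\begin{lemma}\label{lem_sep}
For real $\alpha,\beta$ and integers $m,n$, not both zero,
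\[
\sqrt{A^2\sin^2\alpha+B^2\cos^2\beta}\ \ge\
\frac{AB}{\sqrt{A^2n^2+B^2m^2}}\,
\Bigl|\sin\Bigl(m\alpha+n\bigl(\beta-\tfrac{\pi}{2}\bigr)\Bigr)\Bigr| .
\]
\end{lemma}

\begin{lemma}\label{lem_arc}
Let $q(\tau)=u\cos\tau+v\sin\tau$ with $u,v\in\mathbb R^2$, and let
$0<\delta\le\pi/2$. If $|\tau|\le\delta$, then $q(\tau)$ is within distance
$\sqrt{\|u\|^2+\|v\|^2}\,\sin\delta$ of $q(\delta)$ or of $q(-\delta)$.
\end{lemma}

The proofs of both lemmas are in the appendix.

\medskip\noindent{\bf Notation:} We write $R=\sqrt{A^2+B^2}$ and
$W=\sqrt{A^2a^2+B^2b^2}$, and $V_{max}>0$ is the speed limit. The nominal
parametric speed, the size bound and the coverage time of \cite{recon} are
\[
\dot s_{nom}=\frac{V_{max}}{W},\qquad
r_{du}=\frac{AB}{W}\sin\frac{\pi}{N},\qquad
T_{cov}=\frac{2\pi}{N\dot s_{nom}} .
\]

\section{Surveillance guarantees}\label{sec_surv}

We work with the following model:
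\begin{enumerate}
\item The agents follow their prescribed planar trajectories exactly.
\item Each agent senses the closed disc of radius $r_s\ge R\sin(\pi/N)$ about
its position. This covers every safety factor $\eta\ge1$ in \cite{recon}.
\item A rogue element is a point moving continuously, with no limit on its
speed. It is detected when it lies in a footprint.
\end{enumerate}

\subsection{Multi-agent formation}

Define
\[
P(\psi,s)=\bigl(A\cos(\psi-as),\ B\sin(\psi+bs)\bigr).
\]
At parameter value $s$, agent $i\in\{1,\dots,N\}$ is at
\begin{equation}\label{eqn_form}
p_i(s)=P(\psi^i,s),\qquad \psi^i=\frac{2\pi(i-1)}{N}+\frac{o\pi}{2},
\end{equation}
where $o=0$ if $a$ is odd and $o=1$ if $a$ is even. For odd $a$, this is the
formation of \cite[Theorem~1]{recon}. Indeed, choose $k$ with
$bk\equiv i-1\pmod N$. Then $ak\equiv-(i-1)\pmod N$, so $p_i(s)$ is the point
$\gamma=s+2\pi k/N$ of \eqref{eqn_lis}. For even $a$, it is the phase-shifted
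formation of \cite[Section~4.1]{recon}.

Given $\psi$ and $s$, put $\alpha=\psi-as$, $\beta=\psi+bs$,
$u=(A\cos\alpha,B\sin\beta)$ and $v=(-A\sin\alpha,B\cos\beta)$. The addition
formulas give, for all real $\tau$,
\begin{equation}\label{eqn_uv}
P(\psi+\tau,s)=u\cos\tau+v\sin\tau,\qquad \|u\|^2+\|v\|^2=R^2 .
\end{equation}
In particular,
\begin{equation}\label{eqn_chord}
\|P(\psi+\delta,s)-P(\psi-\delta,s)\|
=2|\sin\delta|\sqrt{A^2\sin^2\alpha+B^2\cos^2\beta}.
\end{equation}

\subsection{Elliptical formation locus}

The agents lie on the possibly degenerate ellipse
$E(s)=\{P(\psi,s):\psi\in\mathbb R\}$. For $z=(AX,BY)\in\Omega$, define the
continuous functions
\[
h_\pm(z)=\sin(\arcsin Y\pm\arccos X)=XY\pm\sqrt{(1-X^2)(1-Y^2)} .
\]
They take values in $[-1,1]$. They are equal on the boundary $\partial\Omega$,
and $h_\pm=\pm1$ at the center.

\begin{claim}\label{clm_locus}
If $z\in\Omega$ and $\sin Ns$ equals $h_+(z)$ or $h_-(z)$, then $z\in E(s)$.
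\end{claim}
\begin{proof}
By hypothesis $z=(A\cos\alpha,B\sin\beta)$ with $\sin Ns=\sin(\beta-\alpha)$,
where $\beta=\arcsin Y$ and $\alpha$ is one of $\pm\arccos X$. Replacing
$(\alpha,\beta)$ by $(-\alpha,\pi-\beta)$ leaves $z$ fixed and turns
$\beta-\alpha$ into $\pi-(\beta-\alpha)$. So we may assume that
$Ns\equiv\beta-\alpha\pmod{2\pi}$, and then $z=P(\alpha+as,s)$.
\end{proof}

\subsection{Separation of the agents}

\begin{claim}\label{clm_sep}
For $i\ne j$ and every $s$, we have $\|p_i(s)-p_j(s)\|\ge2r_{du}$.
\end{claim}
\begin{proof}
Use \eqref{eqn_chord} with $\psi=(\psi^i+\psi^j)/2$ and $\delta=\pi(i-j)/N$, so
that $|\sin\delta|\ge\sin(\pi/N)$. The parameter $s$ cancels in
\[
b\alpha+a\bigl(\beta-\tfrac\pi2\bigr)=N\psi-\tfrac{a\pi}{2}
=(i+j-2)\pi+(No-a)\tfrac{\pi}{2}.
\]
The integer $No-a$ is odd, because it equals $-a$ when $a$ is odd and $b$ when
$a$ is even. Hence the sine of this angle is $\pm1$. By Lemma~\ref{lem_sep}
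with $(m,n)=(b,a)$, the square root in \eqref{eqn_chord} is at least $AB/W$.
\end{proof}

\subsection{Sensing range of the agents}

\begin{claim}\label{clm_ring}
For every $s$, the footprints of the agents cover $E(s)$.
\end{claim}
\begin{proof}
Every point of $E(s)$ is $P(\psi+\tau,s)$ with $|\tau|\le\pi/N$, where
$\psi\pm\pi/N$ are, modulo $2\pi$, the phases of two consecutive agents. By
\eqref{eqn_uv} and Lemma~\ref{lem_arc} with $\delta=\pi/N$, the point is within
$R\sin(\pi/N)\le r_s$ of one of them.
\end{proof}

\subsection{Coverage and detection}

The three claims now give the theorem.

\begin{theorem}\label{thm_main}
Let $a,b$ be co-prime positive integers. Let $N=a+b$ agents move according to
\eqref{eqn_form} with $s=\dot s_{nom}t$, each sensing a closed disc of radius
$r_s\ge R\sin(\pi/N)$. Then:
\begin{enumerate}[label=\arabic*)]
\item The speed of each agent is at most $V_{max}$, and any two agents are
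always at least $2r_{du}$ apart. Thus point agents, and agents with a circular
hull of radius less than $r_{du}$, never collide.
\item Every point of $\Omega$ is sensed in every closed time interval of length
$T_{cov}$. So is every continuously moving element which stays in $\Omega$
throughout that interval.
\item A continuously moving element which is at the center at time $t_0$ is
detected by time $t_0+T_{cov}/2$, and no later than its first contact with
$\partial\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The velocity of agent $i$ is
$\dot s_{nom}\bigl(Aa\sin(\psi^i-as),\,Bb\cos(\psi^i+bs)\bigr)$, whose length
is at most $\dot s_{nom}W=V_{max}$. The separation is Claim~\ref{clm_sep}.

For the other two parts, let $z(t)$ be the path of the element. While
$z(t)\in\Omega$, define the continuous functions
\[
f_\pm(t)=\sin(N\dot s_{nom}t)-h_\pm(z(t)).
\]
By Claims~\ref{clm_locus} and~\ref{clm_ring}, the element is detected whenever
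$f_+$ or $f_-$ vanishes.

2) In an interval of length $T_{cov}$, the function $\sin Ns$ takes both values
$1$ and $-1$. Since $|h_+|\le1$, we have $f_+\ge0$ at one of these instants and
$f_+\le0$ at the other. Hence $f_+$ has a zero in the interval. Coverage is the
case of constant $z$.

3) Let $t_1\ge t_0$ be the first time at which $z(t)\in\partial\Omega$ or
$|\sin Ns|=1$. Then $t_1\le t_0+T_{cov}/2$, and $z(t)\in\Omega$ on $[t_0,t_1]$.
At $t_0$ we have $h_\pm=\pm1$, so $f_+f_-\le0$. At $t_1$ we have
$f_+f_-\ge0$, because either $f_+=f_-$, or $\sin Ns=\pm1$ and $|h_\pm|\le1$.
Hence $f_+f_-$ has a zero in $[t_0,t_1]$.
\end{proof}

\begin{remark}
Expanding the product gives
\[
f_+f_-=X^2+Y^2-2XY\sin Ns-\cos^2Ns,
\]
whose vanishing is the equation of the locus in \cite[Section~4.2]{recon}. The
proof of 3) needs only $f_+f_-\le0$ at $t_0$. It therefore applies to every
starting point on or inside the ellipse. For $t_0=0$, it gives detection by
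time $T_{cov}/4$.
\end{remark}

\begin{remark}
The separate coverage condition in \cite[Property~1]{field} is
$r_s>\max\{B\sin\frac{\pi}{2a},\,A\sin\frac{\pi}{2b}\}$. It does not follow
from the hypothesis of Theorem~\ref{thm_main}. For $A=B=1$ and $(a,b)=(1,5)$ it
asks for $r_s>1$, whereas $R\sin(\pi/N)=1/\sqrt2$. Our proof needs no such
condition.
\end{remark}

\section{Formation reconfiguration}\label{sec_recon}

Theorem~\ref{thm_main} is now proved. In this section we show that
Lemma~\ref{lem_sep} also yields Proposition~1 and Claims~2 and~3 of
\cite{recon}.

To add or remove an agent, the scheme of \cite{recon} halts the formation,
slides the agents along the fixed ellipse $E(s)$, and restarts on a new curve.
Claim~\ref{clm_sep} holds for every $s$, so the formation agents remain
separated while they halt and restart together. It remains to examine the
slide. We do not consider the changes of altitude by which an agent enters or
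leaves the formation.

\subsection{Feasible ellipses}

\begin{prop}\label{prop_feasible}
Let $r>0$ and $0<\Delta\le\pi$, and put
\[
\delta_s=\frac{\pi}{2N}\,\frac{rR}{AB\sin(\Delta/2)} .
\]
Suppose that $s$ is at distance at least $\delta_s$ from every odd multiple of
$\pi/(2N)$. If $\psi'-\psi''\in[\Delta,2\pi-\Delta]$ modulo $2\pi$, then
$\|P(\psi',s)-P(\psi'',s)\|\ge2r$. The inequality is strict if
$\delta_s<\pi/(2N)$.
\end{prop}
\begin{proof}
Since $\beta-\alpha=Ns$, equation \eqref{eqn_chord} and Lemma~\ref{lem_sep}
with $(m,n)=(-1,1)$ give
\[
\|P(\psi',s)-P(\psi'',s)\|\ge\frac{2AB}{R}\sin\frac{\Delta}{2}\,|\cos Ns| .
\]
Let $d\in[\delta_s,\pi/(2N)]$ be the distance from $s$ to the nearest odd
multiple of $\pi/(2N)$. The sine is increasing and strictly concave on
$[0,\pi/2]$, so
\[
|\cos Ns|=\sin Nd\ \ge\ \sin N\delta_s\ \ge\ \frac{2N\delta_s}{\pi}
=\frac{rR}{AB\sin(\Delta/2)} .
\]
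The last inequality is strict when $\delta_s<\pi/(2N)$.
\end{proof}

\subsection{Agent removal and agent addition}

Let $N=N_c$ and $N_d$ be the numbers of agents before and after the operation,
so that $\{N_c,N_d\}=\{M,M+1\}$ with $M\ge2$. In both operations $M$ agents
slide. Number them $k=0,\dots,M-1$, starting from the leader and proceeding in
the direction $\epsilon=\pm1$ of the slide. With simultaneous starts, as
assumed in \cite{recon}, the assignment made there gives agent $k$ the phase
\begin{equation}\label{eqn_slide}
\psi_k=(1-\lambda)\Bigl(\phi_0+\epsilon\frac{2\pi k}{N_c}\Bigr)
+\lambda\Bigl(\phi_1+\epsilon\frac{2\pi k}{N_d}\Bigr).
\end{equation}
Here $\phi_0,\phi_1$ are the initial and final phases of the leader, and
$\lambda=10\theta^3-15\theta^4+6\theta^5$ increases from $0$ to $1$ with the
normalised time $\theta\in[0,1]$. We express all phases in terms of the current
curve. The change to the parameters of the new curve in \cite{recon} adds one
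constant to all phases and moves no agent.

\begin{claim}\label{clm_slide}
Let $\Delta=2\pi/(M+1)$ and $0<r<(AB/R)\sin(\Delta/2)$. Then
$\delta_s<\pi/(2N_c)$, so values of $s$ as in Proposition~\ref{prop_feasible}
exist. For any such $s$, any two of the $M$ agents stay more than $2r$ apart
during the motion \eqref{eqn_slide}.
\end{claim}
\begin{proof}
The bound on $\delta_s$ is immediate from its definition. The phases
\eqref{eqn_slide} form an arithmetic progression with step $\epsilon g$, where
\[
g=(1-\lambda)\frac{2\pi}{N_c}+\lambda\frac{2\pi}{N_d}
\in\Bigl[\frac{2\pi}{M+1},\frac{2\pi}{M}\Bigr].
\]
For $k\ne l$ we thus have
$\Delta\le|\psi_k-\psi_l|\le(M-1)2\pi/M\le2\pi-\Delta$, and
Proposition~\ref{prop_feasible} applies.
\end{proof}

\begin{remark}
The hull radius $r_{dm}$ of \cite[Section~4.8]{recon} satisfies the hypothesis
of Claim~\ref{clm_slide}. By its definition,
$r_{dm}\le(AB/W')\sin(\pi/N_{max})$, where $N_{max}\ge M+1$ and $W'$ is the
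value of $W$ for the curve with $M+1$ agents. Since $M+1\ge3$, one frequency of
that curve exceeds $1$, and so $W'>R$.
\end{remark}

\section{Conclusion}\label{sec_conc}

For the ideal formation \eqref{eqn_form} with sensing radius at least
$R\sin(\pi/N)$, the three surveillance guarantees follow from two inequalities
and the intermediate value theorem. Lemma~\ref{lem_sep} separates the agents,
both on patrol and during synchronised slides along a feasible ellipse.
Lemma~\ref{lem_arc} places the whole ellipse inside the footprints, and the
sweep of the ellipse then gives coverage and detection together.

\section*{Appendix}

\noindent{\bf Proof of Lemma~\ref{lem_sep}:}
The addition formula gives $|\sin(x+y)|\le|\sin x|+|\sin y|$. Applying this
repeatedly, and then the Cauchy--Schwarz inequality, we get
\begin{align*}
\Bigl|\sin\Bigl(m\alpha+n\bigl(\beta-\tfrac\pi2\bigr)\Bigr)\Bigr|
&\le|m|\,|\sin\alpha|+|n|\,|\cos\beta|\\
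&\le\sqrt{\frac{m^2}{A^2}+\frac{n^2}{B^2}}\;
\sqrt{A^2\sin^2\alpha+B^2\cos^2\beta}.
\end{align*}
The first factor in the last line equals $\sqrt{A^2n^2+B^2m^2}/(AB)$. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem_arc}:}
Put $c=\cos\tau-\cos\delta$ and $w_\pm=\sin\delta\pm\sin\tau$. Then
$w_\pm\ge0$, $w_++w_->0$, and
\[
q(\tau)-q(\delta)=cu-w_-v,\qquad q(\tau)-q(-\delta)=cu+w_+v .
\]
Average the squared lengths of these vectors with weights $w_+$ and $w_-$. The
cross terms cancel, leaving
\[
\frac{w_+\|cu-w_-v\|^2+w_-\|cu+w_+v\|^2}{w_++w_-}
=c^2\|u\|^2+w_+w_-\|v\|^2 .
\]
Now $0\le c\le1-\cos\delta\le\sin\delta$ and
$w_+w_-=\sin^2\delta-\sin^2\tau\le\sin^2\delta$. So the average, and hence one
of the two squared lengths, is at most $(\|u\|^2+\|v\|^2)\sin^2\delta$. \qed

\end{document}
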